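# The robit data augmentation algorithm withstands adversarially mislabelled responses in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robit link is used in binary regression because it is expected to resist outliers. Its data augmentation (DA) chain is known to be geometrically ergodic, but this shows neither that the posterior resists outliers nor that a run of feasible length does. We prove both, for $\nu>1$ degrees of freedom and a centred normal prior. The covariates are independent draws from a regular law, such as an isotropic log-concave law or a multivariate $t$ law with a finite mean. The responses are arbitrary. If a linear classifier whose boundary crosses the bulk of the covariates errs on $k$ of the $n$ responses, then the posterior and the averaged output of the chain recover it with expected error $O(k/n)$, plus explicit terms for the sample size and the prior. The order $k/n$ is optimal. Under Zellner's $g$-prior, $O(g\log^2 g)$ iterations from the origin suffice, whatever the dimension. The guarantee fails for $\nu\le1$ and for links with lighter than polynomial tails: at noise level $\kappa$, the logit and probit posteriors can have errors of order at least $\kappa^{1/2}$ and $\kappa^{1/3}$. If covariates are also corrupted, the robit posterior loses only a logarithmic factor, but the chain can be wrong for an exponentially long time.

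*MSC:* 60J05, 62F35, 62F15. *Keywords:* Markov chain Monte Carlo, robit regression, adversarial label noise, relative entropy, sandwich algorithm.

## 1 Introduction

Let $y_1,\dots,y_n$ be binary responses with covariates $x_1,\dots,x_n\in\mathbb R^p$, which form the rows of the matrix $X$. The Bayesian robit model [1, 11] is
$$P(Y_i=1\mid\beta)=F_\nu(x_i^T\beta),\qquad \beta\sim\mathcal N_p(0,\Sigma_a^{-1}),$$
where $F_\nu$ is the Student distribution function with $\nu$ degrees of freedom and $\Sigma_a$ is positive definite. We write $\Pi$ for the posterior. The model is preferred to probit and logit regression when some responses may lie far on the wrong side of the decision boundary.

Roy [15] studied the following DA algorithm for $\Pi$. Its latent variable is $W=(z,\lambda)$, and $\Lambda=\operatorname{diag}(\lambda)$.

**Algorithm 1** (transition from $\beta^{(t)}=\beta$).

1. Independently for each $i$, draw $z_i$ from the $t_\nu$ law centred at $x_i^T\beta$, conditioned to be positive if $y_i=1$ and negative if $y_i=0$. Then draw $\lambda_i\sim\text{Gamma}\big(\tfrac{\nu+1}2,\tfrac{\nu+(z_i-x_i^T\beta)^2}2\big)$.
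2. Draw $\beta^{(t+1)}\sim\gamma_W:=\mathcal N_p(\bar\beta,H^{-1})$, where $H=X^T\Lambda X+\Sigma_a$ and $\bar\beta=H^{-1}X^T\Lambda z$.

The vector $\bar\beta$ minimises $S(b)=\sum_i\lambda_i(z_i-x_i^Tb)^2+b^T\Sigma_ab$. The *sandwich* version [15] multiplies $z$ by $\{\chi^2_n/S(\bar\beta)\}^{1/2}$ between the two steps, with an independent $\chi^2_n$ variable. This move preserves the posterior law of $z$ given $\lambda$.

Roy proved geometric ergodicity under restrictions on the design and the prior. Mukherjee, Khare and Chakraborty [14] removed them for $\nu>2$ by showing that the chain is trace class. These theorems justify standard errors in the limit of long runs. They do not address the reason for choosing the model: *when the data contain outliers, does a run of feasible length give a good answer?*

For the probit and logit chains, the mixing time is at most of order $1+G$ up to logarithms [2, 10], where
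$$G=\lambda_{\max}(X\Sigma_a^{-1}X^T).$$
Those proofs use log-concavity of the posterior, and the robit likelihood fails to be log-concave precisely at outliers. Existing robustness theory for heavy-tailed Bayesian regression, such as [8], concerns the posterior rather than its sampler. The robust sampler of [5] modifies the algorithm.

We show that, *for regular covariate laws and arbitrary responses, the unmodified robit chain attains the optimal order of error after $1+G$ iterations, up to logarithmic factors* (Theorem 1). No model is assumed for the responses, and the number of outliers need not be known. We also show that *among Student links with $0<\nu\le\infty$, this guarantee holds exactly when $1<\nu<\infty$* (Theorem 2).

In learning theory, such a guarantee is called a constant-factor agnostic bound. Awasthi, Balcan and Long [3] obtained one for log-concave covariates with a purpose-built localisation algorithm. Diakonikolas, Kontonis, Tzamos and Zarifis [7] obtained one for a wider class with finite variance, from stationary points of a sigmoid loss whose scale is matched to the noise level. They also proved lower bounds for convex losses, and Ji et al. [9] proved a square-root lower bound for logistic regression. Thus the rate itself is known for specially designed algorithms. What is new is that a standard posterior and its standard Gibbs sampler attain it, with barely more than one moment of the covariates. The robit likelihood finds the right scale by itself.

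Step II of our proof, which compares clean and corrupted points near the boundary, follows the strategy of [3, 7]. We also use the idea that a chain which loses little entropy is approximately stationary, even if it has not mixed [4, 12]. An earlier use of Langevin dynamics for noisy classification is [17].

Two limits of scope should be stated. We do not prove mixing in total variation. Also, the error bound is informative only when some linear classifier fits most of the responses.

Section 2 proves the main theorem. Section 3 treats other links and corrupted covariates. The appendices contain facts about the $t$ distribution and examples of admissible covariate laws.

## 2 Robustness of the DA chain

Let $n\ge p\ge2$ and $n\ge3$. Let $\tilde x_1,\dots,\tilde x_n$ be independent with law $P$. We assume that there are $K\ge1$ and $q>1$ such that, for all unit vectors $a,e$ and all $\delta>0$, $t\ge0$,
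$$P\big(|a^Tx|\le\delta,\ |e^Tx|\ge t\big)\le K\min(\delta,1)(1+t)^{-q}.\tag{A1}$$
We measure error by the probability that two classifiers disagree on a new covariate,
$$d(\beta,w)=P\big((\beta^Tx)(w^Tx)\le0\big).$$
A unit vector $w$ is *regular* if
$$d(a,w)\ge|a-w|/K\quad\text{for every unit vector }a.\tag{A2}$$

By Lemma B.1, isotropic log-concave laws and multivariate $t$ laws with more than one degree of freedom satisfy (A1), and every $w$ is regular for them. The constants do not depend on $p$. An intercept may be added, in which case $w$ is regular if its boundary passes near the centre of the covariate law.

The observed covariates satisfy $x_i=\tilde x_i$ outside a set $J$ and are arbitrary on $J$. The main case is $J=\emptyset$. The responses are arbitrary, and we put $s_i=2y_i-1$. Given $w$, call an index $i$ *clean* if $i\notin J$ and $s_ix_i^Tw>0$. Let $k$ be the number of indices that are not clean.

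With $m=\lceil p\log n\rceil$ and $\sigma=\lambda_{\max}(\Sigma_a)$, define
$$\varepsilon_0=\frac kn+\frac{p\log n}n+\Big(\frac\sigma n\Big)^{1/3},\qquad \Gamma=\frac1n\max_{|e|=1}\ \max_{|I|\le m}\sum_{i\in I\cup J}|e^Tx_i|.$$
When $J=\emptyset$, the quantity $\Gamma$ is a sampling error that does not involve the responses. For isotropic log-concave laws it is $O(p\log^2n/n)$ with high probability (Lemma B.2).

Finally, put $L=\log(3+2G)$ and $\tau=(1+G)L$, and let
$$V(\beta)=\tfrac12\beta^T\Sigma_a\beta-\sum_i\log F_\nu(s_ix_i^T\beta).$$

**Theorem 1.** *Let $\nu>1$ and assume (A1). There are a constant $C=C(\nu,K,q)$ and an event $\Omega_n$, determined by $\tilde x_1,\dots,\tilde x_n$ and of probability at least $1-1/n$, on which the following holds. Take any responses, any $J$ and covariates on $J$, any $\Sigma_a$, any regular $w$, and any $\varepsilon\ge\varepsilon_0+\Gamma$. Run the DA or sandwich chain from any $\beta^{(0)}$, and let $\mu_t$ be the law of $\beta^{(t)}$.*

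*(a) The posterior satisfies $E_\Pi\,d(\beta,w)\le C\varepsilon$.*

*(b) For every $t\ge1$,*
$$\mathrm{KL}(\mu_t\|\Pi)\le CLn\varepsilon+V(\beta^{(0)})\exp\{-(t-1)/(C\tau)\}.$$

*(c) If $t_0\ge1+C\tau\log\{1+V(\beta^{(0)})/(n\varepsilon)\}$ and $T\ge\tau$, then*
$$\frac1T\sum_{t=t_0}^{t_0+T-1}E\,d(\beta^{(t)},w)\le C\varepsilon.$$

The order $k/n$ cannot be improved by any method. If $d(w,w')=k/(2n)$, then responses generated by $w'$ typically disagree with $w$ in at most $k$ places. No output is within less than $k/(4n)$ of both vectors.

*Proof.* Steps I–III construct a vector field that detects every poorly fitting $\beta$. Steps IV–VI show that the chain loses entropy as long as this field detects a poor fit.

The letters $c,C$ denote positive constants depending only on $\nu,K,q$. Put
$$\ell=-\log F_\nu,\qquad\psi=F_\nu'/F_\nu,\qquad\eta_i=s_ix_i^T\beta,\qquad\zeta_i=s_ix_i^Tw,$$
$$Q(\beta)=\beta^T\Sigma_a\beta,\qquad N(\beta)=\sum_i(1+\eta_i^+)^{-\nu},\qquad B(\beta)=\sum_i(1+|\eta_i|)^{-\nu}.$$
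Note that $N(\beta)\ge\#\{i:\eta_i\le0\}$. For $\beta\neq0$ write
$$r=|\beta|,\qquad\rho=1+r,\qquad a=\beta/r,\qquad a-w=\theta e',$$
with $\theta\ge0$ and $|e'|=1$.

**Step I: From the covariate law to the sample.** Let $P_n$ be the empirical law of the $\tilde x_i$, and let $\mathcal A$ consist of all Boolean combinations of at most eight affine halfspaces. Its shatter coefficient $\mathcal S$ on $2n$ points satisfies $\log\mathcal S\le Cp\log n$.

The relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1] state that each of $\sup_{\mathcal A}(P-P_n)/\sqrt P$ and $\sup_{\mathcal A}(P_n-P)/\sqrt{P_n}$ exceeds $u$ with probability at most $4\mathcal S\exp(-nu^2/4)$. Hence, for an absolute integer $C_0$, with probability at least $1-1/n$,
$$P_n(E)\le2P(E)+C_0m/n,\qquad P(E)\le2P_n(E)+C_0m/n\qquad(E\in\mathcal A).\tag{2.1}$$
This is the event $\Omega_n$.

If $\beta$ and $w$ disagree at a clean index, then $\eta_i\le0$. Therefore
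$$n\,d(\beta,w)\le2\#\{i:\eta_i\le0\}+2k+C_0m.\tag{2.2}$$

By (A1) with $t=0$, and because $\nu>1$,
$$E_P(1+r|a^Tx|)^{-\nu}\le\int_0^\infty\nu(1+u)^{-\nu-1}\min(1,Ku/r)\,du\le C/\rho.$$
The level sets of $x\mapsto(1+r|a^Tx|)^{-\nu}$ belong to $\mathcal A$. Integrating (2.1) over the levels gives
$$B(\beta)\le C(n/\rho+m+|J|).\tag{2.3}$$

**Step II: The likelihood increases along $w$ until $|\beta|$ reaches order $1/\varepsilon$.** We show that there are constants $c_0\in(0,1]$ and $c_1>0$ such that
$$\varepsilon\rho\le c_0\quad\Longrightarrow\quad\sum_i\psi(\eta_i)\zeta_i\ge c_1n/\rho^2.\tag{2.4}$$
Put $\delta=\max(\theta,1/\rho)\le2$, and assume that $\varepsilon\rho\le1$.

*The clean indices.* Choose a unit vector $b$ with $|b-w|=\delta$, taking $b=a$ if $\delta=\theta$. Put $e=(b-w)/\delta$ and $E_0=\{(b^Tx)(w^Tx)\le0\}$. By (A2), $P(E_0)\ge\delta/K$. On $E_0$ we have $|w^Tx|\le\delta|e^Tx|$. For $u\ge1$, condition (A1) gives
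$$P(E_0,\ |e^Tx|\ge u)\le\sum_{j\ge0}P\big(|w^Tx|\le2^{j+1}u\delta,\ |e^Tx|\ge2^ju\big)\le C\delta u^{1-q},$$
$$P\big(|w^Tx|\le u\delta,\ |e'^Tx|\ge u\big)\le K\delta u^{1-q},\qquad P(|w^Tx|\le\delta/u)\le K\delta/u.$$
Fix $u$ as a large constant and remove these three events from $E_0$. It follows that
$$E_1=E_0\cap\{|w^Tx|>\delta/u,\ |a^Tx|\le2u\delta\}\in\mathcal A$$
has probability at least $\delta/(2K)$.

By (2.1), at least $n\delta/(4K)-C_0m-k$ clean indices have $x_i\in E_1$. Since $\varepsilon\le(\varepsilon\rho)\delta$, this number is at least $n\delta/(8K)$ when $\varepsilon\rho$ is small enough.

Consider such an index. If $\delta=\theta$, then $-2u\rho\delta\le\eta_i\le0$. Otherwise $\rho\delta=1$ and $|\eta_i|\le2u$. In both cases Lemma A.1 gives $\psi(\eta_i)\ge c/(\rho\delta)$, while $\zeta_i\ge\delta/u$. The remaining clean terms are positive, so
$$\sum_{i\text{ clean}}\psi(\eta_i)\zeta_i\ge cn\delta/\rho.\tag{2.5}$$

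*The other indices.* Let $O$ be the set of these $k$ indices. For any unit vector $e$, put
$$Y_e(x)=\frac{|e^Tx|}{1+r|a^Tx|}.$$
Splitting the denominator dyadically and using (A1), we get for $t>0$
$$P(Y_e>t)\le\sum_{j\ge0}K\min(2^{j+1}/r,1)(2^jt)^{-q}\le Ct^{-q}/\rho.$$
Since $\{Y_e>t\}\in\mathcal A$, at most $Cnt^{-q}/\rho+C_0m$ indices outside $J$ have $Y_e(x_i)>t$.

Set aside $J$ and the $C_0m$ indices outside $J$ with the largest values of $Y_e$. Together they contribute at most $C_0n\Gamma\le C_0n\varepsilon$. Among the remaining indices of $O$, at most $\min(n\varepsilon,Cnt^{-q}/\rho)$ have a value above $t$. Integrating over $t$ gives
$$\sum_{i\in O}Y_e(x_i)\le C_0n\varepsilon+Cn\varepsilon(\varepsilon\rho)^{-1/q}\le\frac{Cn}\rho(\varepsilon\rho)^{1-1/q}.$$

Lemma A.1 gives $\psi(\eta_i)|\zeta_i|\le CY_w(x_i)$. If $r\ge1$, we use $Y_w\le1/r+\theta Y_{e'}$ together with $k\le n\delta(\varepsilon\rho)$. If $r<1$, then $\delta>1/2$ and we take $e=w$ directly. In both cases
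$$\sum_{i\in O}\psi(\eta_i)|\zeta_i|\le\frac{Cn\delta}\rho(\varepsilon\rho)^{1-1/q}.$$
For small $c_0$ this is at most half of the bound in (2.5). Since $\delta\ge1/\rho$, (2.4) follows.

**Step III: A vector field that detects a poor fit.** Let $R=c_0/\varepsilon$, so that $R^2\sigma\le n\varepsilon$. For a constant $A_0$ chosen below, put
$$h(\beta)=A_0\max\{0,\min(\rho,R-\rho)\},\qquad v(\beta)=h(\beta)w-\beta.$$
The function $h$ is $A_0$-Lipschitz, and $0\le h\le A_0R$. Define $\mathcal Tv=\operatorname{div}v-v^T\nabla V$. For almost every $\beta$,
$$\mathcal Tv=w^T\nabla h-p+Q-h\,w^T\Sigma_a\beta-\sum_i\eta_i\psi(\eta_i)+h\sum_i\psi(\eta_i)\zeta_i.$$

The sum of the first two terms is at least $-Cn\varepsilon$. Also
$$h|w^T\Sigma_a\beta|\le Q/2+h^2\sigma/2\le Q/2+Cn\varepsilon.$$
Applying Lemma A.1 separately on $t\le-1$, $-1<t\le0$ and $t>0$ gives
$$-t\psi(t)\ge c(1+t^+)^{-\nu}-C(1+|t|)^{-\nu}.$$
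By (2.3), there is therefore a constant $C_1$, not depending on $A_0$, such that
$$-\sum_i\eta_i\psi(\eta_i)\ge cN-C_1n/\rho-Cn\varepsilon.$$

Take $A_0=C_1/c_1$. If $\rho\le R/2$, then (2.4) shows that the last term of $\mathcal Tv$ is at least $C_1n/\rho$. If $\rho>R/2$, that term is nonnegative and $C_1n/\rho\le Cn\varepsilon$. Thus, almost everywhere,
$$\mathcal Tv\ge c_2(N+Q)-Cn\varepsilon\tag{2.6}$$
for a constant $c_2>0$.

**Step IV: A poor fit forces a loss of entropy.** Write $D(\mu)=\mathrm{KL}(\mu\|\Pi)$. Let $\beta\sim\mu$ with $D(\mu)<\infty$. Since $\Pi$ has Gaussian tails, $E|\beta|^2<\infty$. Draw $W$ given $\beta$, and let $\mu'$ be the law of the next state.

Let $\mu_W$ be the law of $W$, and let $\Pi_W$ be its posterior law. As in [16], the chain rule for relative entropy gives
$$D(\mu)=\mathrm{KL}(\mu_W\|\Pi_W)+\Delta,\qquad\Delta=E\,\mathrm{KL}\big(\mu(\cdot\mid W)\,\|\,\gamma_W\big).$$
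For both chains, the rest of the iteration is a kernel that maps $\Pi_W$ to $\Pi$. Hence $D(\mu')\le\mathrm{KL}(\mu_W\|\Pi_W)$, and
$$\Delta\le D(\mu)-D(\mu').$$

Since $H(\bar\beta-\beta)=X^T\Lambda(z-X\beta)-\Sigma_a\beta$, Lemma A.2 gives
$$E[H(\bar\beta-\beta)\mid\beta]=-\nabla V(\beta),\qquad E[H\mid\beta]\preceq(1+2G)\Sigma_a.\tag{2.7}$$
Put $\xi=H^{1/2}(\beta-\bar\beta)$. The first identity shows that $E_\mu\mathcal Tv=E\Phi_1+E\Phi_2$, where
$$\Phi_1=|\xi|^2-p+\bar\beta^TH^{1/2}\xi,\qquad\Phi_2=w^T\nabla h(\beta)-h(\beta)\,w^TH^{1/2}\xi.$$
Both variables are integrable, by Lemma A.2 and $E|\beta|^2<\infty$.

Fix $W$. Under $\gamma_W$, the vector $\xi$ is standard normal and both $\Phi_j$ have mean zero. For $\Phi_2$ this is Gaussian integration by parts. Moreover $|\Phi_2|\le A_0+A_0R|w^TH^{1/2}\xi|$, so $\Phi_2$ is sub-Gaussian. For $\Phi_1$ we use Cauchy–Schwarz and the normal and chi-square moment generating functions. For $0<\alpha\le1/8$ this gives
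$$\log E_{\gamma_W}e^{\alpha\Phi_1}\le\alpha^2(4p+\bar\beta^TH\bar\beta),\qquad\log E_{\gamma_W}e^{\alpha\Phi_2}\le C\alpha^2(1+R^2w^THw).$$

Recall the entropy inequality $E_{\mu_0}\Phi\le\mathrm{KL}(\mu_0\|\gamma)+\log E_\gamma e^\Phi$. Applying it conditionally on $W$, and then averaging, yields
$$E_\mu\mathcal Tv\le2\Delta/\alpha+C\alpha\,E\big[p+\bar\beta^TH\bar\beta+R^2w^THw\big].$$
The same inequality with $\Phi=|\xi|^2/4$ gives $E|\xi|^2\le4\Delta+2p$. Since $\bar\beta^TH\bar\beta\le2\beta^TH\beta+2|\xi|^2$, the second part of (2.7) gives
$$E_\mu\mathcal Tv\le2\Delta/\alpha+C_2\alpha\big[p+\Delta+(1+2G)(E_\mu Q+n\varepsilon)\big].$$

Choose $\alpha=\alpha_0/(1+2G)$, with $\alpha_0=\min\{1/8,c_2/(2C_2)\}$. The term in $E_\mu Q$ is then absorbed by (2.6), and we obtain
$$E_\mu(N+Q)\le Cn\varepsilon+C(1+G)\{D(\mu)-D(\mu')\}.\tag{2.8}$$

**Step V: A good fit forces small entropy at the next iteration.** Let $Z\le1$ be the marginal likelihood. For any fixed $b$, Bayes' formula and the maximum of the normal density give
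$$\frac{\Pi(W\mid b)}{\Pi_W(W)}=\frac{\gamma_W(b)}{\Pi(b)}\le Z\,e^{V(b)}\det(\Sigma_a^{-1}H)^{1/2}.\tag{2.9}$$
Take logarithms and expectations given $b$. By (2.7) and concavity of $\log\det$,
$$0\le\mathrm{KL}\big(\Pi(\cdot\mid b)\,\|\,\Pi_W\big)\le V(b)+pL/2+\log Z.\tag{2.10}$$
Convexity of relative entropy now shows that, for every initial law $\mu$,
$$D(\mu')\le E_\mu V+pL/2.\tag{2.11}$$

By Lemma A.1, $\ell(t)\le C(1+t)^{-\nu}$ for $t>0$, while for $t\le0$
$$\ell(t)\le C+\frac\nu2\log(1+t^2)\le CL+\frac{\nu t^2}{2(1+G)}.$$
Since $\sum_i\eta_i^2\le GQ$, it follows that
$$V\le CL(N+Q).\tag{2.12}$$

**Step VI: Conclusion.** Taking $\mu=\Pi$ in (2.8) and using (2.2) proves (a).

Put $D_t=D(\mu_t)$. By (2.11), $D_1\le V(\beta^{(0)})+pL/2$. Combining (2.8), (2.11) and (2.12), for some $C_3\ge1$,
$$D_{t+1}\le\bar D+C_3\tau(D_t-D_{t+1}),\qquad\bar D=C_3Ln\varepsilon.$$
Equivalently,
$$D_{t+1}-\bar D\le\frac{C_3\tau}{1+C_3\tau}(D_t-\bar D).$$
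Since $D_1-\bar D\le V(\beta^{(0)})$, this proves (b).

For $t_0$ as in (c), part (b) gives $D_{t_0}\le CLn\varepsilon$. Summing (2.8) over the window, we get
$$\frac1T\sum_{t=t_0}^{t_0+T-1}E\,N(\beta^{(t)})\le Cn\varepsilon+\frac{C(1+G)D_{t_0}}T\le Cn\varepsilon.$$
Now (2.2) proves (c). ∎

Under Zellner's prior $G=g$, so the required run length does not depend on $n$ or $p$.

**Corollary 1.** *Let $\nu>1$, let $P$ be isotropic log-concave, and let $J=\emptyset$. Take $\Sigma_a=X^TX/g$ with $g\ge1$, start either chain at the origin, and put*
$$\hat w=\frac1T\sum_{t=T}^{2T-1}\frac{\beta^{(t)}}{|\beta^{(t)}|}.$$
*There is $C=C(\nu)$ such that, with probability at least $1-2/n$ over the covariates, for all responses, all unit vectors $w$ and all $T\ge Cg\log^2(2g)$,*
$$E|\hat w-w|\le C\Big[\frac kn+\frac{p\log^2n}n+\Big(\frac{1+\lambda_{\max}(X^TX/n)}g\Big)^{1/3}\Big].$$

*Proof.* By Lemmas B.1 and B.2, Theorem 1 applies with $\varepsilon$ equal to a constant multiple of the bracket. Then $\varepsilon\ge g^{-1/3}$ and $V(0)=n\log2$. Apply part (c), then (A2) and the triangle inequality. ∎

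## 3 The role of the link function and of leverage

### 3.1 Lighter and heavier tails

Call a symmetric distribution function $F$ *light-tailed* if it has a positive continuous density $f$, nonincreasing on $[0,\infty)$, and $tf(t)/F(-t)\to\infty$ as $t\to\infty$. The logit and probit links are examples.

In this subsection $p=2$, the normal prior is fixed, the observations are independent and identically distributed, and $n\to\infty$. Both covariate laws used below satisfy Lemma B.1. If $w$ misclassifies with probability $\kappa$, Theorem 1 therefore gives limiting error $O(\kappa)$ whenever $1<\nu<\infty$.

**Theorem 2.** *(a) There is a bounded covariate law and, for each small $\kappa$, a response law under which $w=(1,0)^T$ misclassifies with probability $\kappa$, with the following property. For every light-tailed link $F$, the corresponding posterior satisfies*
$$\liminf_{n\to\infty}E_\Pi\,d(\beta,w)\ge\Delta_F(\kappa)\quad\text{almost surely},$$
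*where $\Delta_F(\kappa)/\kappa\to\infty$ as $\kappa\to0$. One may take $\Delta_F(\kappa)=c\kappa^{1/2}$ for logit and $\Delta_F(\kappa)=c\kappa^{1/3}$ for probit.*

*(b) Let $0<\nu\le1$ and $A\ge2$, and let the covariates be uniform on the unit disc. There are a response law, a vector $w$ with misclassification probability $\kappa>0$, a starting point and a constant $c>0$ with the following property. Almost surely, for all large $n$ and all $T$, the robit DA chain satisfies $d(\beta^{(t)},w)\ge(A-1)\kappa$ for all $t\le T$, with probability at least $1-Te^{-cn}$.*

*Proof.* Define $\ell$ and $\psi$ from the link in use. Put $\eta=sx^T\beta$ and $\mathcal R(\beta)=E\ell(\eta)$.

**Part (a).** Let $x$ have density on $[-1,1]^2$ equal to $3/8$ where $x_1x_2>0$ and to $1/8$ elsewhere. Put $s=\operatorname{sign}(x_1)$, but flip it with probability $2\kappa$ when $|x_1|>1/2$.

Every direction misclassifies a set of positive probability with a positive margin, uniformly in the direction. By the Glivenko–Cantelli theorem for halfspaces, the average loss therefore eventually exceeds $\min\mathcal R+1$ outside a large ball. Inside the ball it converges uniformly to $\mathcal R$. Hence the posterior concentrates near the minimisers of $\mathcal R$.

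By (A2), it remains to bound $\theta=|\beta/r-w|$ from below at stationary points of $\mathcal R$. The origin is not stationary for small $\kappa$. Suppose that $\theta\le1/8$, so that every flipped point has $\eta\le-r/4$.

The stationarity equation $E[\eta\psi(\eta)]=0$ gives
$$E[|\eta|\psi(\eta);\text{ flipped}]\le E\big[|x^T\beta|\,\psi(|x^T\beta|)\big]\le\frac Cr\int_0^\infty t\psi(t)\,dt\le\frac Cr.$$
The integral is finite because $F$ has a finite mean. Put $\omega(t)=\inf_{u\ge t}u\psi(-u)$, which tends to infinity. We obtain
$$r\,\omega(r/4)\le C/\kappa,\qquad E[\psi(\eta);\text{ flipped}]\le C/r^2.\tag{3.1}$$

We claim that $(1+r)\theta\ge c$ for small $\kappa$. Otherwise there is a sequence of stationary points with $\kappa\to0$ and $(1+r)\theta\to0$. Each satisfies $E[\psi(\eta)sx_2]=0$.

If $r\to r_\infty<\infty$ along a subsequence, this expectation tends to $E[\psi(r_\infty|x_1|)\operatorname{sign}(x_1)x_2]$, which is positive. If $r\to\infty$, multiply the expectation by $r$. The flipped points contribute $O(1/r)$ by (3.1). For the others, substitute $u=rx_1$. Since $r\theta\to0$, dominated convergence gives the limit
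$$\frac14\int_0^\infty\psi(u)\,du=\frac{\log2}4>0.$$
Both cases are contradictions, which proves the claim.

The first bound in (3.1) gives $r=o(1/\kappa)$. For logit $\omega(t)\ge t/2$, and for probit $\omega(t)\ge t^2$. The three lower bounds follow from $\theta\ge c/(1+r)$.

**Part (b).** Write $a_\varphi=(\cos\varphi,\sin\varphi)^T$. Take a small angle $\gamma$ and put $w=a_{A\gamma}$. Label points according to $w$, but use $a_0$ on the wedge where $a_0$ and $a_\gamma$ disagree. Then $\kappa=\gamma/\pi$, and $d(a_\varphi,w)\ge(A-1)\kappa$ for $0\le\varphi\le\gamma/2$.

For such $\varphi$, the vector $a_\varphi$ misclassifies two wedges, and
$$\mathcal R(ra_\varphi)=E\ell(r|x_1|)+\frac1\pi\Big(\int_0^\varphi+\int_{\gamma-\varphi}^{A\gamma-\varphi}\Big)\Psi_r(u)\,du,$$
where $\Psi_r(u)=E[\ell(-r|x|\sin u)-\ell(r|x|\sin u)]$. On $[0,\pi/2]$ this function increases strictly from zero, and Lemma A.1 gives $\Psi_r(u)=\nu\log(1+ru)+O(1)$ uniformly. We have
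$$\pi\,\partial_\varphi\mathcal R=\Psi_r(\varphi)+\Psi_r(\gamma-\varphi)-\Psi_r(A\gamma-\varphi).$$
This is negative at $\varphi=0$. It is positive at $\varphi=\gamma/2$ for all $r\ge r_1=A'/\gamma$, if $A'=A'(A,\nu)$ is large enough.

The function $t\{\psi(t)+\psi(-t)\}$ is bounded on $[0,\infty)$. Hence
$$r\,\partial_r\mathcal R\le-\frac cr\int_0^{r/2}t\psi(t)\,dt+CA\gamma.$$
The integral diverges as $r\to\infty$ because $\nu\le1$. Thus $\partial_r\mathcal R<0$ at $r=r_1$ when $\gamma$ is small. As $r\to\infty$, the first term of $\mathcal R$ contributes $o(1)$ to $r\partial_r\mathcal R$, while the wedges contribute at least $c\gamma$. Thus $\partial_r\mathcal R>0$ at some $r_2>r_1$, for all $\varphi\in[0,\gamma/2]$.

It follows that the minimum of $\mathcal R$ on the polar rectangle $[r_1,r_2]\times[0,\gamma/2]$ is strictly below its minimum on the boundary. By Sard's theorem there is a regular value between the two. Let $U$ be the corresponding closed sublevel set within the rectangle.

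Put $\bar H(\beta)=E[\lambda xx^T]$, with $\lambda$ drawn as in Algorithm 1, and let
$$\mathcal M(\beta)=\beta-\bar H(\beta)^{-1}\nabla\mathcal R(\beta)$$
be the population EM map. Jensen's inequality gives the usual EM bound
$$\mathcal R(\beta+u)\le\mathcal R(\beta)+u^T\nabla\mathcal R(\beta)+\tfrac12u^T\bar H(\beta)u.$$
Thus $\mathcal R\le\mathcal R(\beta)$ on the segment from $\beta$ to $\mathcal M(\beta)$, with strict inequality at the end unless $\beta$ is stationary. For $\beta\in U$, this segment cannot reach the boundary of the rectangle. Hence $\mathcal M(U)$ is a compact subset of the interior of $U$.

By the uniform law of large numbers, the conditional means of $H/n$ and $H(\bar\beta-\beta)/n$ converge uniformly on $U$ to $\bar H(\beta)$ and $-\nabla\mathcal R(\beta)$. By Lemma A.2, their random summands are independent and bounded by a constant times a $\chi^2_{\nu+1}$ variable. Bernstein's inequality and the normal tail bound then show that, for large $n$, the next state lies within any fixed distance of $\mathcal M(\beta)$ with probability at least $1-e^{-cn}$. A chain started in $U$ therefore stays there for $T$ steps with probability at least $1-Te^{-cn}$. ∎

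### 3.2 Corrupted covariates

Replacing $k$ covariates by vectors of length $M$ can add $kM/n$ to $\Gamma$. The next result shows that this term can be removed for the posterior, at the price of the factor $L$. It cannot be removed for the chain.

**Theorem 3.** *Let $\nu>1$.*

*(a) Under the assumptions of Theorem 1, on $\Omega_n$, we have $E_\Pi\,d(\beta,w)\le CL\varepsilon_0$.*

*(b) There are $c,C>0$, depending only on $\nu$, with the following property. Suppose that the $k$ observations in $J$ have $x_i=(M,0,\dots,0)^T$ and $y_i=0$, and that all the others have $|x_{i1}|\le2$. Let $\Sigma_a=\sigma I_p$, and assume that $\sigma\le n$, $pL\le n$ and $kM\ge Cn$. Then the DA and sandwich chains started at the origin satisfy*
$$\Pr\big(\beta^{(t)}_1>0\text{ for some }t\le T\big)\le CTe^{-ck}.$$

*Proof.* **Part (a).** Put $b=w/\varepsilon_0$. By (2.3), $N(b)\le k+B(b)\le Cn\varepsilon_0$. Also $Q(b)\le\sigma/\varepsilon_0^2\le n\varepsilon_0$. Hence (2.10) and (2.12) give $-\log Z\le CLn\varepsilon_0$.

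The relative entropy of the posterior from the prior is nonnegative, so $E_\Pi\sum_i\ell(\eta_i)\le-\log Z$. Each index with $\eta_i\le0$ contributes at least $\log2$ to the sum. Now apply (2.2).

**Part (b).** We first control $Q$ along the path. With $b=0$, the bound (2.9) depends on $W$ only through $\lambda$, so it also holds after the sandwich move. The determinant is affine in each $\lambda_i$, and these variables are independent given $\beta$. Therefore (2.7) gives
$$E[\det(\Sigma_a^{-1}H)^{1/2}\mid\beta]\le e^{pL/2}.$$
It follows that $\mu_t\le2^ne^{n/2}Z\,\Pi$ for $t=1$, and then for all $t\ge1$ by invariance. The measure $Z\,\Pi$ is dominated by the prior, under which $Q\sim\chi^2_p$. Hence $\Pr(Q(\beta^{(t)})>Cn)\le e^{-n}$.

Now fix a state with $\beta_1\le0$ and $Q(\beta)\le Cn$, and let $\chi_i$ be as in Lemma A.2. For $i\in J$ we always have $\lambda_iz_i\le0$. The event $\{z_i-M\beta_1\le-1,\ \lambda_i\ge1\}$ has probability at least $c$, and on it $\lambda_iz_i\le-1$. So, with probability at least $1-Ce^{-ck}$,
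$$\sum_{i\in J}\lambda_iz_i\le-ck,\qquad\sum_{i\in J}\chi_i\le Ck,\qquad\sum_i\chi_i\le Cn.$$
On this event $S(\bar\beta)\le S(\beta)\le Cn$ and $\sum_{i\notin J}\lambda_ix_{i1}^2\le Cn$.

Put $H_0=M^2\sum_{i\in J}\lambda_i+\sigma\le CkM^2$. The first normal equation and Cauchy–Schwarz give
$$H_0\bar\beta_1=M\sum_{i\in J}\lambda_iz_i+\sum_{i\notin J}\lambda_ix_{i1}(z_i-x_i^T\bar\beta)\le-ckM+Cn\le-ckM/2,$$
provided $kM/n$ is large enough. Since $(H^{-1})_{11}\le1/H_0$, the next state has a positive first coordinate with probability at most $\exp(-H_0\bar\beta_1^2/2)\le e^{-ck}$.

The sandwich move multiplies $\bar\beta$ by $\{\chi_n^2/S(\bar\beta)\}^{1/2}$. This factor is bounded below except with probability $e^{-cn}$, so the same estimate holds. A union bound over $t$ completes the proof. ∎

For an example, take $n=p^2$ covariates uniform on $[-\sqrt3,\sqrt3]^p$, label them by the sign of the first coordinate, and use a standard normal prior. Corrupt $k=\lceil Cn/\sqrt p\rceil$ of them as in (b), with the ordinary length $M=\sqrt p$. The posterior then has error $O(p^{-1/2}\log p)$. By symmetry, every $\beta$ with $\beta_1\le0$ has error at least $1/2$. With high probability, both chains therefore do no better than guessing for $\exp(cp^{3/2})$ iterations, even though they are trace class when $\nu>2$.

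## Appendix A: Two facts about Student's $t$ distribution

**Lemma A.1.** *Let $\nu>0$. For $t\ge0$, with constants depending only on $\nu$,*
$$\psi(-t)\asymp(1+t)^{-1},\qquad\psi(t)\asymp(1+t)^{-\nu-1},$$
$$\ell(-t)=\nu\log(1+t)+O(1),\qquad\ell(t)\asymp(1+t)^{-\nu}.$$

*Proof.* The density satisfies $f_\nu(t)\asymp(1+t)^{-\nu-1}$. Integration gives $F_\nu(-t)\asymp(1+t)^{-\nu}$. Finally, $F_\nu(t)=1-F_\nu(-t)\in[1/2,1]$. ∎

**Lemma A.2.** *Given $\beta$, the variables $\chi_i=\lambda_i\{\nu+(z_i-x_i^T\beta)^2\}$ are independent $\chi^2_{\nu+1}$ variables. Moreover,*
$$\lambda_i\le\frac{\chi_i}\nu,\qquad|\lambda_i(z_i-x_i^T\beta)|\le\frac{\chi_i}{2\sqrt\nu},\qquad E[\lambda_i(z_i-x_i^T\beta)\mid\beta]=s_i\psi(\eta_i).$$

*Proof.* The law of $\chi_i$ follows by rescaling the gamma variable, and the two inequalities are immediate. The variable $u=s_i(z_i-x_i^T\beta)$ has density $f_\nu(u)/F_\nu(\eta_i)$ on $(-\eta_i,\infty)$, and
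$$E[\lambda_iu\mid u]=\frac{(\nu+1)u}{\nu+u^2}=-\frac{f_\nu'(u)}{f_\nu(u)}.$$
Integrating over $u$ gives $f_\nu(\eta_i)/F_\nu(\eta_i)$. ∎

## Appendix B: Covariate laws that satisfy the assumptions

**Lemma B.1.** *Let $u$ be a random vector of dimension at least two. Suppose that every two-dimensional orthogonal projection of $u$ has a density that is at most $K_0(1+|z|)^{-2-q}$ everywhere, with $q>1$, and at least $1/K_0$ on $\{|z|\le r_0\}$. Then the following hold with $K=K(K_0,q,r_0)$.*

*(i) The law of $x=u$ satisfies (A1), and every unit vector is regular.*

*(ii) The law of $x=(1,u)$ satisfies (A1), and a unit vector $w=(w_0,w')$ is regular if $|w_0|\le r_0|w'|/2$.*

The hypothesis holds with absolute constants for isotropic log-concave laws. Their planar marginals are bounded below near the origin and decay exponentially [7, 13]. It holds for every $r_0$ for the standard multivariate $t$ law with $q>1$ degrees of freedom, whose planar marginals are proportional to $(1+|z|^2/q)^{-1-q/2}$.

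*Proof.* (i) Project onto a plane containing $a$ and $e$. The event in (A1) lies in a strip of width $2\delta$ and outside the disc of radius $t$. The upper bound on the density has integral at most $C(1+t)^{-q}$ over the exterior of this disc, and also along the part of any line outside it. This proves (A1). The disagreement set in (A2) is a double wedge of angle at least $|a-w|$, so the lower bound on the density proves (A2).

(ii) Write $a=(a_0,a')$ and $e=(e_0,e')$, and let $z$ be the projection of $u$ onto a plane containing $a'$ and $e'$. The event in (A1) implies $|z|\ge t-1$, which settles the case $\delta\ge1/4$. For $\delta<1/4$, the strip $|a^Tx|\le\delta$ is empty if $a'=0$, and otherwise has width $2\delta/|a'|$. On it,
$$1\le|a_0|+|a'|\le\delta+|a'|(1+|z|),$$
so $1/|a'|\le2(1+|z|)$. Integrating $(1+|z|)^{-1-q}$ along the lines of the strip proves (A1).

For (A2), work in a plane containing $a'$ and $w'$. Choose coordinates in which $w^Tx=|w'|(z_1-z_0)$, with $|z_0|\le r_0/2$. Write
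$$a^Tx=\alpha\,w^Tx+l(z_2),$$
where $l$ is affine, and put $\vartheta=|a-\alpha w|$. Then $\big||\alpha|-1\big|\le\vartheta$. The density is at least $1/K_0$ on the square $|z_1-z_0|\le r_0/4$, $|z_2|\le r_0/4$.

If $\alpha<0$, the classifiers disagree wherever $(w^Tx)\,l(z_2)\le0$, which covers at least half of the square. If $\alpha\ge0$, then $|a-w|\le2\min(\vartheta,1)$. On a quarter of the range of $z_2$ we have $|l(z_2)|\ge c\vartheta$. For each such $z_2$, the classifiers disagree on an interval of $z_1$ of length at least $c\min(\vartheta,1)$. This proves (A2). ∎

**Lemma B.2.** *Let $J=\emptyset$.*

*(i) If $E\exp(|e^Tx|/K)\le2$ for all unit vectors $e$, then $\Gamma\le CKp\log^2n/n$ with probability at least $1-1/n$. This covers isotropic log-concave laws.*

*(ii) Under (A1), for any $q'\in(1,q)$ with $q'\le2$,*
$$E\Gamma\le C(K,q,q')\big\{(m/n)^{1-1/q}+\sqrt p\;n^{-1+1/q'}\big\}.$$

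*Proof.* (i) For fixed $e$ and $I$, the sum defining $\Gamma$ exceeds $u$ with probability at most $2^me^{-u/K}$. Take a union bound over at most $n^m$ maximal sets $I$ and a $1/2$-net of the sphere of size at most $5^p$. The maximum over the sphere is at most twice the maximum over the net.

(ii) For every $t>0$,
$$\Gamma\le mt/n+\sup_eE_{P_n}(|e^Tx|-t)^+.$$
By (A1), $E_P(|e^Tx|-t)^+\le Ct^{1-q}$. Symmetrisation and the contraction inequality bound the expected uniform deviation by
$$\frac Cn\,E\Big(\sum_i|x_i|^2\Big)^{1/2}\le\frac Cn\big(nE|x|^{q'}\big)^{1/q'}.$$
Averaging the bound $E|e^Tx|^{q'}\le C$ over the sphere gives $E|x|^{q'}\le Cp^{q'/2}$. Take $t=(n/m)^{1/q}$. ∎
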